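# The Experimental Cost of Visual Causal Feature Learning under Persistent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many experimental trials it takes to learn the visual cause of a binary behavior when the observational distribution is known. The hidden confounder may take values in any space and follow any law. We assume that it stays fixed over two conditionally independent presentations, and that each of the $N$ images is possible in every hidden state. The cost is then governed by an observable number, the rank $d$ of the joint distribution of two presentations.

After $n$ trials, the minimax mean squared error of the causal effects has order $\min\{1,N/n,\sqrt{d/n}\}$. The upper bound holds for all parameters, and the lower bound holds when $d$ is large and $n$ is at most polynomial in $d$. Thus $O(d/\varepsilon^4)$ trials give root mean squared error $\varepsilon$, however many images and hidden states there are.

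Learning to manipulate the cause is harder. Under a fixed overlap bound, $d^{O(\log(d/\varepsilon))}$ trials give accuracy $\varepsilon$ on every image, and with it an $\varepsilon$-accurate manipulator function. For large $d$ and small $\varepsilon\ge e^{-\sqrt d}$, such a manipulator requires $d^{\Omega(\log(1/\varepsilon))}$ trials in the worst case.

## 1 INTRODUCTION

An image can predict a behavior without causing it, because the state of the world influences both what is seen and what is done. Imposing the image in an experiment removes this ambiguity, but there are far too many images to try them all. Chalupka, Perona and Eberhardt (2015) proposed to let observational data carry most of the burden. Observation would supply a compact description of the images, and a few experiments would turn it into the *visual cause* of the behavior. They also asked for a *manipulator function*, which makes the smallest change to an image that achieves a chosen effect.

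Their Causal Coarsening Theorem asserts that, outside a null set of models, images with equal observational predictions have equal effects. One then needs one experiment per observational class. This count can be read off the observational data, and it does not require knowing the size of the confounder. It offers no saving, however, when all predictions differ, and it says nothing about predictions that are only close.

We give a theory that keeps both advantages, has no exceptional set, and counts individual noisy trials. It uses observations that come in pairs, such as two presentations to the same subject in the same setting. We assume that the pair shares its hidden state, that its members are independent given that state, and that every image is possible in every state. Let $d$ be the rank of the joint distribution of the pair. Taking that distribution as known, we prove three results.

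- **Prediction.** $O(d/\varepsilon^4)$ trials on random images give the causal effects with root mean squared error $\varepsilon$. For large $d$ and trial budgets polynomial in $d$, we find the minimax error up to a constant factor. Neither adaptive experiments nor any fixed number of further presentations improves its order.
- **Learned features.** Under bounded overlap, the upper bound extends to an arbitrary set of $d$ features, with no assumption on the rank. The additional error is bounded by a quantity computed from the observational distribution and the overlap bound.
- **Manipulation.** Under bounded overlap, a quasi-polynomial number of trials gives a manipulator function, and no polynomial number does in general. At accuracy $\varepsilon=1/d$, prediction costs $O(d^5)$ trials, whereas manipulation costs $\exp(\Theta(\log^2 d))$ in the worst case.

The results concern numbers of trials. We make no claim of computational efficiency.

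### 1.1 PREVIOUS WORK

Causal feature learning was extended to high-dimensional effects by Chalupka et al. (2016) and to agents with utilities by Kinney and Watson (2020). Both papers save experiments through coarsening theorems. We take the causal definitions from this line of work, but our proofs do not use coarsening.

Kallus, Puli and Shalit (2018) use a small experiment to correct a confounded predictor, assuming that the bias has a known parametric form. Recent work chooses such experiments actively (E. Gao et al., 2026) and obtains minimax rates for linear effect classes (J. Gao et al., 2026). Here the class to be fitted is derived from the observational distribution, and no form is assumed for the bias.

Other methods avoid experiments by restricting the confounder. They require sufficiently informative proxies or environments (Kuroki and Pearl, 2014; Miao et al., 2018; Iglesias-Alonso et al., 2025), or finitely many hidden states with linearly independent views (Allman et al., 2009; Saha et al., 2026). Without such restrictions, a fixed number of repeated observations generally gives only bounds on effects (Chernozhukov et al., 2013). We measure the experimental cost of removing the remaining uncertainty.

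Several of our tools are borrowed. Pairs of samples reveal the span of a mixture's components in J. Li et al. (2015). Regression over a convex hull is classical (Lee et al., 1996), and square-root rates of our kind occur in max-norm matrix completion (Cai and Zhou, 2016). Our second algorithm tests an image only when it cannot certify a prediction, as in L. Li et al. (2008). Its analysis draws on greedy approximation in Hilbert space (Binev et al., 2011) and log-determinant potentials (Srinivas et al., 2010). The lower bounds use Assouad's method (see Tsybakov, 2009) and hidden parities (Kearns, 1998).

### 1.2 WHAT A SECOND PRESENTATION ADDS: AN EXAMPLE

Let the hidden state $H$ be a fair sign and let $N$ be even. Give each image $i$ two signs $\sigma_i$ and $\theta_i$, with $\sum_i\sigma_i=0$, and set
$$
P(i\mid h)=\frac{1+\sigma_ih/2}{N},\qquad P(T=1\mid i,h)=\frac12+\frac{\theta_i\sigma_ih}{8+4\sigma_ih}.
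$$
In a single observed presentation, the image is uniform and $T$ is an independent fair coin. Imposing image $i$, however, gives $T=1$ with probability $\frac12-\frac{\theta_i}{12}$. If the $\theta_i$ are independent and uniform, an experiment on one image says nothing about another. After $n$ trials of one presentation each, the mean squared error is at least $(1-n/N)/144$. So without further information, even a binary confounder forces order $N$ trials. The distribution of two presentations, which has rank two, reveals every $\theta_i$.

Pairs do not always identify the effects. Let $H=(v_1,v_2,w)$, where $v_1,v_2$ are independent fair signs, and take two images. The first, $x$, has
$$
P(x\mid h)=\frac{4-v_1-v_2}{8},\qquad P(T=1\mid x,h)=\frac12+\frac{w}{8-2v_1-2v_2}.
$$
After the other image, $T$ is a fair coin. The models $w=v_1v_2$ and $w=-v_1v_2$ give the same distribution of pairs, since that distribution involves only moments of order at most two. Their effects at $x$ are $\frac12+\frac1{48}$ and $\frac12-\frac1{48}$. Experiments are therefore still needed.

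## 2 A THEORY OF EXPERIMENTAL COST

### 2.1 GENERATIVE MODELS WITH A PERSISTENT CONFOUNDER

Let $\mathcal I$ be a set of $N$ images and let $T\in\{0,1\}$ be the behavior. A *model* consists of a hidden variable $H$ on an arbitrary probability space, an image mechanism $P(i\mid h)$, and a response mechanism $\alpha_i(h)=P(T=1\mid i,h)$. The variable $H$ includes all common causes of image and behavior. The *visual cause* is the function
$$
C(i)=P(T=1\mid man(I=i))=\mathbb E\,\alpha_i(H).
$$
Its level sets form the *causal partition*.

Throughout we assume *positivity*: $P(i\mid H)>0$ almost surely for every $i$. Write $r_i(h)=P(i\mid h)/P(i)$. Some results also assume *$B$-overlap*, meaning that $1/B\le r_i(H)\le B$ almost surely for every $i$.

**Definition 1 (Episode, Trial, Learner).** An *episode of length $g$* consists of one draw of $H$ followed by $g$ presentations. In each presentation, the image is either drawn from $P(\cdot\mid H)$ or imposed, and $T$ is then drawn from the response mechanism. Every draw uses fresh randomness.

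A *learner* is given the exact law of an episode in which nothing is imposed. It then runs $n$ episodes, called *trials*, each with an independent $H$. It sees all images and behaviors. Before each presentation it may decide whether to impose an image, and which one, using everything seen so far and its own randomness.

### 2.2 THE OBSERVATIONAL RANK

Let $\mathcal Z=\mathcal I\times\{0,1\}$. Associate with each hidden state the vector $\psi_h\in\mathbb R^{\mathcal Z}$ given by $\psi_h(i,t)=P(i,t\mid h)/P(i)$.

**Definition 2 (Pair Kernel, Observational Rank).** For $z=(i,t)$ and $z'=(j,t')$, the *pair kernel* is
$$
G(z,z')=\frac{P(I_1=i,T_1=t,I_2=j,T_2=t')}{P(i)P(j)}=\mathbb E[\psi_H(z)\psi_H(z')],
$$
where neither image is imposed. The *observational rank* is the rank of the matrix $G$.

The rank is at most the number of hidden states. It is also at most twice the number of distinct pairs of functions $(r_i,\alpha_i)$. It can be much smaller than both bounds.

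For instance, let $h$ be a continuously varying vector of frequencies of $d$ object categories, and let category $k$ produce images with law $P_k$. Suppose the observer knows $h$, and responds $T=1$ with the posterior probability that the category belongs to a fixed set. Then $P(i,t\mid h)$ is linear in $h$. The rank is at most $d$, whatever the $P_k$ are.

**Lemma 3.** *Almost surely, $\psi_H$ lies in the column space of $G$.*

*Proof.* If $Gx=0$, then $\mathbb E(x^\top\psi_H)^2=x^\top Gx=0$. Apply this to a basis of the kernel of the symmetric matrix $G$. ∎

### 2.3 THE PREDICTION THEOREM

For a distribution $\mu$ on images, write $\|f\|_\mu^2=\sum_i\mu(i)f(i)^2$. The learner knows $\mu$, which need not be the natural distribution $P(I)$. Define the minimax risk
$$
R_g(N,d,n)=\inf_{\text{learners}}\ \sup_{\text{models},\ \mu}\ \mathbb E\|\hat C-C\|_\mu^2 .
$$
Here learners run $n\ge1$ trials of length $g$, and models have $N$ images, positivity, and observational rank at most $d$.

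**Theorem 4 (Prediction).**

1. *There is an absolute constant $c$ such that, for all $g\ge2$ and all $N,d,n$,*
$$
R_g(N,d,n)\le c\,\min\Big\{1,\ \frac Nn,\ \sqrt{\frac dn}\Big\}.
$$
*The bound is attained by trials that each impose one image drawn from $\mu$.*

2. *For all integers $g\ge2$ and $q\ge1$ there are $c'>0$ and $d_0$ such that, whenever $N\ge2$, $d\ge d_0$ and $n\le d^q$,*
$$
R_g(N,d,n)\ge c'\min\Big\{1,\ \frac Nn,\ \sqrt{\frac dn}\Big\}.
$$
*This remains true if the models must have $2$-overlap and $\mu=P(I)$.*

We prove the two parts in Appendices 5 and 7. Estimating each effect separately takes order $N/\varepsilon^2$ trials for root mean squared error $\varepsilon$. With pairs, order $d/\varepsilon^4$ trials suffice. The constant does not depend on overlap, on the eigenvalues of $G$, or on $H$.

In practice $G$ is estimated, and its rank is only approximately small. The next theorem covers both issues. Give $\mathbb R^{\mathcal Z}$ the seminorm $\|\psi\|_\mu^2=\sum_{i,t}\mu(i)\psi(i,t)^2$. For a subspace $\mathcal L$, put
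$$
\operatorname{tail}(\mathcal L)=\mathbb E\min_{\phi\in\mathcal L}\|\psi_H-\phi\|_\mu^2 .
$$
This is the expectation of a quadratic form in $\psi_H$, so it is determined by $G$.

**Theorem 5 (Learned Features).** *Consider a model of any observational rank with $B$-overlap. Let $\mathcal L\subseteq\mathbb R^{\mathcal Z}$ be any subspace of dimension at most $d$, chosen before the trials. Algorithm 1 satisfies*
$$
\mathbb E\|\hat C-C\|_\mu^2\le c\sqrt{d/n}+B^2\operatorname{tail}(\mathcal L)
$$
*for an absolute constant $c$. If $\operatorname{tail}(\mathcal L)=0$, the bound $c\sqrt{d/n}$ holds under positivity alone.*

The proof is in Appendix 5. Regard $G$ as an integral operator for the measure that gives $(i,t)$ weight $\mu(i)$. If $\mathcal L$ is spanned by its top $d$ eigenfunctions, the tail is the sum of the remaining eigenvalues.

Alternatively, suppose that $G$ has rank at most $d$, and that learned features $\phi_1,\dots,\phi_d$ span $\mathcal L$. Put $\hat G=\sum_k\phi_k\phi_k^\top$ and let $Q$ project onto $\mathcal L^\perp$. Then $QGQ=Q(G-\hat G)Q$ has rank at most $d$, so
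$$
\operatorname{tail}(\mathcal L)=\operatorname{tr}(QGQ)\le\sqrt d\,\|G-\hat G\|_{\mathrm{HS}} .
$$
For $\mu=P(I)$, the squared norm on the right is, up to an additive constant, a spectral contrastive loss on observed pairs (HaoChen et al., 2021).

### 2.4 THE MANIPULATION THEOREM

A manipulator searches for images with a desired effect, and may select just those on which the estimate is wrong. Small average error is therefore not enough. Fix a metric $\varrho$ on $\mathcal I$.

**Definition 6 ($\varepsilon$-Manipulator).** A map $M:\mathcal I\times[0,1]\to\mathcal I$ is an *$\varepsilon$-manipulator* if, for every image $i$ and every value $y$ taken by $C$,
$$
|C(M(i,y))-y|\le\varepsilon\qquad\text{and}\qquad \varrho(i,M(i,y))\le\min_{j:\,C(j)=y}\varrho(i,j).
$$

The case $\varepsilon=0$ is the manipulator function of Chalupka et al. (2015).

**Theorem 7 (Manipulation).**

1. *Let $d,B\ge2$ and $\varepsilon,\beta\in(0,1)$. Algorithm 2 uses at most*
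$$
d^{\,cB^2\ln(Bd/\varepsilon)}\,\ln(2/\beta)
$$
*trials of length two, where $c$ is an absolute constant. In every model with $B$-overlap and observational rank at most $d$, with probability at least $1-\beta$ it returns an estimate with $\max_i|\hat C(i)-C(i)|\le\varepsilon/2$ and an $\varepsilon$-manipulator.*

2. *For every $g\ge2$ there are $\varepsilon_0>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$. There is an image space and a family of models on it, all with $2$-overlap and observational rank at most $d$, on which at least*
$$
d^{\,\ln(1/\varepsilon)/7}
$$
*trials of length $g$ are needed to return an $\varepsilon$-manipulator with probability at least $1/2$ in every model. This holds for every metric.*

We prove the two parts in Appendices 6 and 8. For fixed $B\ge2$, large $d$ and $e^{-\sqrt d}\le\varepsilon\le1/d$, they show that the worst-case cost is $d^{\Theta(\log(1/\varepsilon))}$.

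If distinct values of $C$ differ by more than $2\varepsilon$, the first part recovers the causal partition exactly. Two images are then in the same class precisely when their estimates differ by at most $\varepsilon$.

## 3 INFERENCE ALGORITHMS

### 3.1 PREDICTING EFFECTS

For $\phi\in\mathbb R^{\mathcal Z}$ define the response function
$$
f_\phi(i)=\frac{\phi(i,1)_+}{\phi(i,0)_++\phi(i,1)_+},
$$
where $x_+=\max(x,0)$ and $0/0=0$. Positivity gives $f_{\psi_h}(i)=\alpha_i(h)$. By Lemma 3, the visual cause is therefore an average of members of a known $d$-parameter family. The averaging measure is unknown and can be complicated, but averaging does not increase Rademacher complexity.

> **Algorithm 1: Prediction from a feature space**
>
> **Input:** a subspace $\mathcal L$ (by default the column space of $G$), a distribution $\mu$, a budget $n$.
>
> 1. Draw $i_1,\dots,i_n$ independently from $\mu$. Impose $i_k$ in trial $k$ and record the behavior $T_k$.
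> 2. Let $\mathcal F$ be the closed convex hull of $\{f_\phi:\phi\in\mathcal L\}$.
> 3. Return a minimizer $\hat C\in\mathcal F$ of $\sum_k(T_k-f(i_k))^2$.

### 3.2 MANIPULATING EFFECTS

The second algorithm certifies the effect of an untested image from measurements on tested ones. Let $L^2$ be the space of square-integrable functions of $H$, with $\langle f,f'\rangle=\mathbb E[ff']$. Put
$$
a_i=\alpha_ir_i,\qquad p_i=\mathbb E\,a_i=P(T=1\mid I=i).
$$
Since $a_i(h)=\psi_h(i,1)$ and $r_i(h)=\psi_h(i,0)+\psi_h(i,1)$, the kernel $G$ gives all inner products among the $a_i$ and $r_i$.

Experiments give inner products among the $\alpha_i$. If we impose $i$ and then $j$ in one trial, both behaviors equal $1$ with probability $\langle\alpha_i,\alpha_j\rangle$. Also, $\langle1,\alpha_i\rangle=C(i)$.

In the Hilbert space $L^2\otimes L^2$, define
$$
x_i=\alpha_i\otimes r_i-1\otimes a_i .
$$
For a set $S$ of tested images and weights $\lambda\in\mathbb R^S$, define a candidate for $\alpha_i$ and its residual:
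$$
u_{i,\lambda}=p_i+\sum_{k\in S}\lambda_k(\alpha_k-p_k),\qquad
E_{i,\lambda}=u_{i,\lambda}\otimes r_i-1\otimes a_i-\sum_{k\in S}\lambda_kx_k .
$$
The residual does not contain the unknown $\alpha_i$, unless $i$ has been tested. Indeed, with an extra index $0$ and $\alpha_0=1$, it equals $\sum_{k\in S\cup\{0\}}\alpha_k\otimes b_k$, where
$$
b_k=\lambda_k(r_i-r_k)\quad(k\in S),\qquad b_0=(p_ir_i-a_i)-\sum_{k\in S}\lambda_k(p_kr_i-a_k).
$$
Consequently
$$
\|E_{i,\lambda}\|^2=\sum_{k,l\in S\cup\{0\}}\langle\alpha_k,\alpha_l\rangle\,\langle b_k,b_l\rangle. \tag{1}
$$
In each term, the first factor is measured by experiment and the second is known from $G$.

The algorithm uses the parameters
$$
\tau=\frac{\varepsilon}{8B\sqrt d},\quad \nu=\frac{\tau^2}{8B^2},\quad \kappa=\Big\lceil B^2\ln\frac{2B}{\sqrt\nu}\Big\rceil,\quad D=d^{\kappa+1},\quad J=\Big\lceil\frac{7D^2B^2}{\nu}\Big\rceil,\quad \delta=\frac{\tau^2}{18B^2J}.
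$$
Call image $i$ *certified* if, for some $\lambda$ with $\|\lambda\|_2\le1$, the right side of (1) is at most $\tau^2$ when evaluated with the experimental estimates.

> **Algorithm 2: Certified manipulation**
>
> **Input:** $G$, the probabilities $p_i$, the metric $\varrho$, and $d,B,\varepsilon,\beta$.
>
> 1. Set $S=\emptyset$.
> 2. While $|S|<J$ and some image $i\notin S$ is not certified, add $i$ to $S$. For each $k\in S\cup\{0\}$, estimate $\langle\alpha_i,\alpha_k\rangle$ from $\lceil\delta^{-2}\ln(4J^2/\beta)\rceil$ fresh trials. Let $\tilde C_i$ be the estimate for $k=0$.
> 3. For each certified image $i$, take certifying weights $\lambda$ and set $\hat C(i)=p_i+\sum_{k\in S}\lambda_k(\tilde C_k-p_k)$. For any other image, set $\hat C(i)=1/2$.
> 4. Let $M(i,y)$ be an image nearest to $i$ among those $j$ with $|\hat C(j)-y|\le\varepsilon/2$, or $i$ itself if there is none. Return $\hat C$ and $M$.

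## 4 DISCUSSION

For a persistent confounder with positivity, the complexity of the observational distribution bounds the experimental cost of the visual cause. The confounder need not be identified or finite. The two goals of causal feature learning have different costs, however. Under bounded overlap, predicting effects on typical images takes a number of trials linear in the rank, while finding an image with a prescribed effect can take a superpolynomial number.

The assumptions are substantial. A confounder that changes between presentations falls outside the model, as does a carry-over effect of the first image. Positivity fails when the image determines the hidden state, as it does in the grating example of Chalupka et al. (2015), and bounded overlap is restrictive in high dimensions (D'Amour et al., 2021). Theorems 4 and 7 also take the observational law as known. Only Theorem 5 accounts for errors in the learned features.

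Three questions remain open. The exponents in Theorem 7 do not match when $\varepsilon$ is constant. The lower bound in Theorem 4 does not cover superpolynomial budgets. Finally, both algorithms contain optimization steps that we do not know how to perform efficiently.

## 5 APPENDIX: PROOF OF THE UPPER BOUNDS FOR PREDICTION

For a class $\mathcal B$ of functions into $[0,1]$, let
$$
\operatorname{Rad}_n(\mathcal B)=\mathbb E\sup_{f\in\mathcal B}\Big|\frac1n\sum_k\sigma_kf(i_k)\Big|,
$$
where the $i_k\sim\mu$ and the fair signs $\sigma_k$ are all independent. We use two standard facts.

**(F1)** If the sets $\{(i,y):f(i)>y\}$, for $f\in\mathcal B$, have VC dimension at most $v\ge1$, then $\operatorname{Rad}_n(\mathcal B)\le c\sqrt{v/n}$ for an absolute $c$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8).

**(F2)** Suppose the pairs $(i_k,T_k)$ are i.i.d., with $T_k\in[0,1]$ and $\mathbb E[T_k\mid i_k]=C(i_k)$. A least-squares estimate over a class $\mathcal F$ of functions into $[0,1]$ satisfies
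$$
\mathbb E\|\hat C-C\|_\mu^2\le\inf_{f\in\mathcal F}\|f-C\|_\mu^2+16\operatorname{Rad}_n(\mathcal F).
$$
This follows from symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), applied to the $2$-Lipschitz maps $f\mapsto f^2-2T_kf$ on $[0,1]$.

**Proof of Theorem 5.** Let $\mathcal B=\{f_\phi:\phi\in\mathcal L\}$. For $0\le y<1$, we have $f_\phi(i)>y$ exactly when
$$
\phi(i,1)>0\quad\text{and}\quad(1-y)\phi(i,1)-y\phi(i,0)>0 .
$$
A point $(i,y)$ with $y\notin[0,1)$ cannot belong to a shattered set. So the pattern of $f_\phi$ on $v$ shattered points is determined by which of $2v$ linear forms in $\phi$ are positive.

Homogeneous halfspaces in dimension at most $d$ have VC dimension at most $d$. For $v\ge d$, Sauer's lemma therefore gives $2^v\le(2ev/d)^d$, which forces $v\le5d$. Passing to the closed convex hull does not change the supremum that defines $\operatorname{Rad}_n$. By (F1), $\operatorname{Rad}_n(\mathcal F)\le c\sqrt{5d/n}$.

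It remains to bound the approximation error. Fix $\phi$, $h$ and $i$, and write $f=f_\phi(i)$. The identity $f\,\phi(i,0)_+=(1-f)\,\phi(i,1)_+$ holds in all cases. Hence
$$
\begin{aligned}
r_i(h)\,(f-\alpha_i(h))&=f\,\psi_h(i,0)-(1-f)\,\psi_h(i,1)\\
&=f\,[\psi_h(i,0)-\phi(i,0)_+]-(1-f)\,[\psi_h(i,1)-\phi(i,1)_+].
\end{aligned}
$$
Because $\psi_h\ge0$, taking positive parts of $\phi$ does not increase its distance from $\psi_h$. Thus
$$
r_i(h)\,|f_\phi(i)-\alpha_i(h)|\le\max_t|\psi_h(i,t)-\phi(i,t)|. \tag{2}
$$
Let $\phi_h\in\mathcal L$ be a best approximation to $\psi_h$, chosen linearly in $\psi_h$. The function $\bar f=\mathbb E f_{\phi_H}$ lies in $\mathcal F$. By Jensen's inequality and (2),
$$
\|\bar f-C\|_\mu^2\le\mathbb E\sum_i\mu(i)\big(f_{\phi_H}(i)-\alpha_i(H)\big)^2\le B^2\operatorname{tail}(\mathcal L).
$$
If the tail is zero, (2) and positivity already give $\|\bar f-C\|_\mu=0$. Now apply (F2). ∎

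**Proof of Theorem 4, part 1.** By Lemma 3, the column space of $G$ has tail zero. Theorem 5 gives the bound $c\sqrt{d/n}$. The bound $1$ is trivial.

For the bound $N/n$, use the same trials. Estimate $C(i)$ by the mean of the $n_i$ responses to $i$, or by $1/2$ if $n_i=0$. Given $n_i$, the mean squared error is at most $1/(2(n_i+1))$. For $\mu(i)>0$, the binomial variable $n_i$ satisfies $\mathbb E[1/(n_i+1)]\le1/((n+1)\mu(i))$. The risk is therefore at most $N/(2n)$. ∎

## 6 APPENDIX: PROOF OF THE UPPER BOUND FOR MANIPULATION

Let $V\subseteq L^2$ be the span of all the $a_i$ and $r_i$. The matrix $G$ is the Gram matrix of a spanning set of $V$, so $\dim V\le d$. Moreover $1=\sum_iP(i)r_i\in V$.

As a function of two hidden states, $x_i(h,h')=(\alpha_i(h)-\alpha_i(h'))\,r_i(h')$. In particular $\|x_i\|\le B$.

The first lemma shows that a small residual certifies the effect, and that a large residual makes $x_i$ far from the corresponding combination of tested images.

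**Lemma 8.** *For all $i$, $S$ and $\lambda$,*
$$
|\mathbb E\,u_{i,\lambda}-C(i)|\le B\sqrt d\,\|E_{i,\lambda}\|,\qquad
\|E_{i,\lambda}\|\le2B\Big\|x_i-\sum_{k\in S}\lambda_kx_k\Big\| .
$$

*Proof.* Write $u$ and $E$ for short. Let $\pi:L^2\otimes V\to L^1$ be the linear map with $\pi(f\otimes f')=ff'$. Since $a_k=\alpha_kr_k$, we have $\pi(x_k)=0$. Hence $\pi(E)=(u-\alpha_i)r_i$.

Expand $E=\sum_jf_j\otimes e_j$, where the $e_j$ form an orthonormal basis of $V$. Two applications of Cauchy–Schwarz give
$$
\mathbb E|\pi(E)|\le\sum_j\|f_j\|\le\sqrt d\,\|E\|.
$$
The first inequality follows from $r_i\ge1/B$.

For the second, let $y=x_i-\sum_k\lambda_kx_k$. Averaging $x_k(h,h')$ over $h'$ gives $\alpha_k(h)-p_k$, because $\mathbb E\,r_k=1$. So averaging $y$ over $h'$ gives $\alpha_i-u$, and $\|\alpha_i-u\|\le\|y\|$. Finally, $E=y-(\alpha_i-u)\otimes r_i$, whose norm is at most $(1+B)\|y\|$. ∎

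**Lemma 9.** *There is a subspace $W$ of dimension at most $D$ such that every $x_i$ has squared distance at most $\nu/4$ from $W$.*

*Proof.* Let $V^{(\kappa)}$ be the span of all products of $\kappa$ elements of $V$. These functions are bounded, and the space has dimension at most $d^\kappa$. Since $1\in V$, it also contains all shorter products. In particular it contains
$$
\frac{a_i}{B}\sum_{j<\kappa}\Big(1-\frac{r_i}{B}\Big)^j=\alpha_i-\alpha_i\Big(1-\frac{r_i}{B}\Big)^\kappa .
$$
Overlap gives $0\le1-r_i/B\le1-B^{-2}$, so this function is within $e^{-\kappa/B^2}$ of $\alpha_i$.

Take $W=V^{(\kappa)}\otimes V$. It contains $1\otimes a_i$. The distance from $x_i$ to $W$ is thus at most $Be^{-\kappa/B^2}\le\sqrt\nu/2$. ∎

**Lemma 10.** *Let $y_1,\dots,y_m$ be vectors of norm at most $B$ in a Hilbert space. Suppose that each has squared distance at most $\nu/4$ from a subspace $W$ of dimension at most $D$. Suppose also that*
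$$
\Big\|y_j-\sum_{k<j}\lambda_ky_k\Big\|^2\ge\nu\qquad\text{for every } j \text{ and every }\|\lambda\|_2\le1 .
$$
*Then $m<7D^2B^2/\nu$.*

*Proof.* Let $Y$ map the standard basis vector $e_j\in\mathbb R^m$ to $y_j$. The matrix $A=\mathrm{Id}+Y^*Y/\nu$ is the Gram matrix of the vectors $(e_j,y_j/\sqrt\nu)$. The squared distance of the $j$th such vector from the span of its predecessors is
$$
\min_\lambda\Big(1+\|\lambda\|_2^2+\nu^{-1}\Big\|y_j-\sum_{k<j}\lambda_ky_k\Big\|^2\Big)\ge2 .
$$
Hence $\det A\ge2^m$.

Let $P_W$ be the orthogonal projection onto $W$. Choose an orthonormal basis of $\mathbb R^m$ in which all but at most $D$ vectors lie in the kernel of $P_WY$. Over the basis vectors $b$ in that kernel,
$$
\sum_b\|Yb\|^2\le\|(\mathrm{Id}-P_W)Y\|_{\mathrm{HS}}^2\le m\nu/4 .
$$
Each remaining basis vector has $\|Yb\|^2\le mB^2$. Hadamard's inequality in this basis gives
$$
\det A\le(1+mB^2/\nu)^D\,e^{m/4}.
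$$
Take logarithms and use $\ln(1+x)\le\sqrt x$. This yields $(\ln2-\frac14)\,m\le DB\sqrt{m/\nu}$. The claim follows because $\ln2-\frac14>0.4$. ∎

**Proof of Theorem 7, part 1.** The algorithm makes at most $2J^2$ estimates, each from fresh trials. By Hoeffding's inequality, conditionally on the past, and a union bound, all of them are within $\delta$ of their targets with probability at least $1-\beta$. Assume this event.

*Accuracy of the residuals.* The functions $r_k$, $a_k$ and $p_kr_i$ take values in $[0,B]$. Hence $\|b_k\|\le B|\lambda_k|$ for $k\in S$, and $\|b_0\|\le B(1+\|\lambda\|_1)$. When $\|\lambda\|_2\le1$, these norms sum to at most $3B\sqrt J$. The estimate of (1) therefore has error at most $9B^2J\delta=\tau^2/2$, simultaneously for all $i$ and all such $\lambda$.

*Termination.* A tested image $i$ is certified, since the unit weight on $i$ gives $E_{i,\lambda}=0$. If $i$ is not certified, then $\|E_{i,\lambda}\|^2>\tau^2/2$ for all $\|\lambda\|_2\le1$. By Lemma 8,
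$$
\Big\|x_i-\sum_{k\in S}\lambda_kx_k\Big\|^2>\frac{\tau^2}{8B^2}=\nu
$$
for all such $\lambda$. By Lemmas 9 and 10, fewer than $J$ images can be added to $S$. The loop thus ends with every image certified.

*Accuracy of the effects.* Certifying weights have $\|E_{i,\lambda}\|^2\le3\tau^2/2$. By Lemma 8,
$$
|\hat C(i)-C(i)|\le2B\sqrt d\,\tau+\sqrt J\,\delta\le\varepsilon/2 .
$$
In step 4, every image with $C(j)=y$ is therefore a candidate, and every candidate has $|C(j)-y|\le\varepsilon$. So $M$ is an $\varepsilon$-manipulator.

*Cost.* The number of trials is at most $2J^2\lceil\delta^{-2}\ln(4J^2/\beta)\rceil$. Both $J$ and $1/\delta$ are bounded by polynomials in $D,B,d$ and $1/\varepsilon$. Since $D=d^{\kappa+1}$, $\kappa=O(B^2\ln(Bd/\varepsilon))$ and $d\ge2$, the stated bound follows. ∎

## 7 APPENDIX: PROOF OF THE LOWER BOUND FOR PREDICTION

### 7.1 SIGN MODELS

Both lower bounds use the following construction. The hidden state is a vector $\xi$ of at most $d-1$ signs, and every nonempty product of at most $g$ distinct coordinates has mean zero.

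Fix a list of $L$ pairs $(A,l)$, where $A$ is a set of $k$ coordinates and $l\notin A$ is another coordinate. Put $Y_A=\frac1{2k}\sum_{j\in A}\xi_j\in[-\frac12,\frac12]$. Each pair gives a *main image* $x$ and a *partner image* $\bar x$, with
$$
P(x\mid\xi)=\frac{1-Y_A}{2L},\quad \alpha_x(\xi)=\frac12+\frac{\xi_l}{8(1-Y_A)},\qquad
P(\bar x\mid\xi)=\frac{1+Y_A}{2L},\quad \alpha_{\bar x}(\xi)=\frac12 .
$$
These are valid mechanisms with $2$-overlap, and each image has marginal probability $1/(2L)$.

Every $P(i,t\mid\xi)$ is affine in $\xi$, so the observational rank is at most $d$. The law of an unmanipulated episode of length $g$ involves only moments of order at most $g$. It is therefore the same for all permitted laws of $\xi$.

Write $\chi_A=\prod_{j\in A}\xi_j$. If the coordinates in $A$ are independent fair signs, then
$$
\mathbb E\frac{\chi_A}{1-Y_A}\ge(2e)^{-k}. \tag{3}
$$
To see this, apply the fundamental theorem of calculus in each coordinate. The left side becomes the average over the solid cube $[-1,1]^A$ of the mixed derivative $k!\,(2k)^{-k}(1-Y_A)^{-k-1}$. By Jensen's inequality, this average is at least $k!\,(2k)^{-k}\ge(2e)^{-k}$.

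### 7.2 PROOF OF THEOREM 4, PART 2

*The family.* Set
$$
m_0=\Big\lfloor\frac{d-1}{g+2}\Big\rfloor,\qquad m=\min\{m_0,\lfloor N/2\rfloor\},\qquad s=\min\Big\{\Big\lceil\sqrt{n/m}\,\Big\rceil,\Big\lfloor\frac N{2m}\Big\rfloor\Big\}.
$$
For $d\ge d_0(g,q)$ we have $1\le s\le\lceil d^{q/2}\rceil\le\binom{m_0}{q}$. Choose a family $\mathcal A$ of $s$ distinct $q$-element subsets of $\{1,\dots,m_0\}$. Put $\omega=s^{-1/2}$, and let $\eta\in(0,1]$ be a number to be fixed below.

The hidden state is $\xi=(v,u,w)$. The coordinates $v_j$ for $j\le m_0$, and $u_{l,j}$ for $l\le m$ and $j\le g$, are independent fair signs. For a sign array $\theta=(\theta_{l,S})_{l\le m,\,S\in\mathcal A}$, define
$$
Z_l(v)=\omega\sum_{S\in\mathcal A}\theta_{l,S}\chi_S(v),\qquad f_l=\eta\sin Z_l,\qquad U_l=\prod_{j\le g}u_{l,j}.
$$
Given $(v,u)$, let $w_1,\dots,w_m$ be independent signs with means $U_lf_l(v)$.

There are at most $d-1$ coordinates. Consider a nonempty product of at most $g$ of them. If it contains no $w_l$, its mean is zero. If it contains $w_l$, it omits some $u_{l,j}$. Its conditional expectation given $(v,u)$ is then odd in that $u_{l,j}$, so its mean is again zero.

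Build the sign model with one main image for each $x=(l,S)$. Its set $A$ consists of $u_{l,1},\dots,u_{l,g}$ and the $v_j$ with $j\in S$, so $k=g+q$. Its extra coordinate is $w_l$. There are $2ms\le N$ images. To obtain exactly $N$, split one partner image into equally likely copies. Take $\mu=P(I)$. Then
$$
C_\theta(l,S)=\frac12+\frac18\,\mathbb E\frac{U_lf_l(v)}{1-Y_A}. \tag{4}
$$

We bound the risk averaged over uniform $\theta$. For this purpose the learner may be taken to be deterministic. Its observational input does not depend on $\theta$.

*The effect of one sign.* For $x=(l,S)$, let $\partial_x$ denote half the difference between the values of a quantity at $\theta_x=1$ and at $\theta_x=-1$. The addition formulas give
$$
\partial_xf_l=\eta\sin\omega\;\chi_S\cos(Z_l-\omega\theta_x\chi_S)
=\eta\sin\omega\,\big(\chi_S\cos\omega\cos Z_l+\theta_x\sin\omega\sin Z_l\big). \tag{5}
$$
The first form shows that $|\partial_xf_l|\le\eta\omega$. It also shows that the average of $\partial_xf_l$ over $\theta$ is $\eta\sin\omega\,(\cos\omega)^{s-1}\chi_S$. Now $\sin\omega\ge0.8\,\omega$, and $(\cos\omega)^{s-1}\ge(1-\frac1{2s})^{s-1}\ge\frac12$.

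Write $\Delta_x=\partial_xC_\theta(x)$ and $b=(2e)^{-k}/20$. By (3) and (4),
$$
|\Delta_x|\le\eta\omega/4,\qquad \operatorname*{avg}_\theta\Delta_x\ge b\,\eta\omega. \tag{6}
$$

The functions $\chi_S$ are orthonormal. For any function $\varphi(v)$, the second form in (5), Bessel's inequality and $s\omega^2=1$ give
$$
\sum_{S\in\mathcal A}\langle\partial_{(l,S)}f_l,\varphi\rangle^2
\le2\eta^2\omega^2\big(\|\varphi\cos Z_l\|^2+\|\varphi\sin Z_l\|^2\big)
=\frac{2\eta^2}{s}\|\varphi\|^2. \tag{7}
$$

*The information in one trial.* Fix the history before a trial. This fixes the learner's strategy within the trial. Let $Q(o)$ be the probability of the trial's record $o$ in the reference model where natural images are drawn independently from $P(I)$ and all behaviors are fair coins.

Under $\theta$, the record has probability $Q(o)\Lambda_\theta(o)$, where $\Lambda_\theta(o)=\mathbb E\,\Phi_o(\xi)$ and $\Phi_o$ is a product of $g$ likelihood ratios. The ratio is $2P(t\mid i,\xi)$ for an imposed image and $2P(i,t\mid\xi)/P(i)$ for a natural one. Each ratio lies in $[\frac14,2]$. Hence $4^{-g}\le\Phi_o\le2^g$.

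For each $l$, write $\Phi_o=\Phi'+w_l\Phi''$, with $\Phi'$ and $\Phi''$ free of $w_l$. Put $\varphi_l(v)=\mathbb E[U_l\Phi''\mid v]$. Conditional independence gives
$$
\Lambda_\theta(o)=\mathbb E\,\Phi'+\langle f_l,\varphi_l\rangle .
$$
Neither $\mathbb E\,\Phi'$ nor $\varphi_l$ depends on the signs $\theta_{l,S}$. Also $|\varphi_l|\le2^g$. Since $\Phi_o$ involves at most $g$ of the $w_l$, at most $g$ of the functions $\varphi_l$ are nonzero.

Let $\theta^x$ be $\theta$ with the sign at $x$ reversed. By (7),
$$
\sum_x\big(\Lambda_\theta(o)-\Lambda_{\theta^x}(o)\big)^2\le\frac{8g\,4^g\eta^2}{s}.
$$
Kullback–Leibler divergence is at most $\chi^2$ divergence, and $\Lambda_{\theta^x}\ge4^{-g}$. So the divergences for this trial sum over $x$ to at most $8g\,16^g\eta^2/s$, whatever the history.

Let $\mathbb P_\theta$ be the law of all $n$ records. The chain rule gives
$$
\sum_x\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^x})\le\frac{8g\,16^g\eta^2n}{s}.
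$$
Let $\mathrm{TV}_x$ be the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^x}$. By Pinsker's and Jensen's inequalities, its average over the $ms$ indices $x$ is at most $\big(4g\,16^g\eta^2n/(ms^2)\big)^{1/2}$. Set
$$
\eta^2=\min\{1,\ c_1ms^2/n\},
$$
where $c_1=c_1(g,q)\in(0,1]$ is small enough that this average is at most $8b^2$.

*The risk.* Fix $x$ and all signs except $\theta_x$. The two possible values of $C_\theta(x)$ differ by $2|\Delta_x|$. For any estimate, the squared errors from these two values sum to at least $2\Delta_x^2$. Integrating against the smaller of the two laws shows that the average mean squared error at $x$ is at least $\Delta_x^2(1-\mathrm{TV}_x)$.

Now average over $\theta$ and $x$, and use (6). The main images have equal weights and total weight $\frac12$. The average risk is thus at least
$$
\frac12\cdot\frac{\eta^2}{s}\Big(b^2-\frac{8b^2}{16}\Big)=\frac{b^2\eta^2}{4s}\ge\frac{c_1b^2}{4}\min\Big\{\frac1s,\frac{ms}{n}\Big\}.
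$$

There are two cases. If $s=\lceil\sqrt{n/m}\,\rceil$, the last minimum equals $1/s\ge\frac12\min\{1,\sqrt{m/n}\}$. Here $m$ is at least $\min\{d,N\}$ times a constant depending on $g$, and $\sqrt{N/n}\ge\min\{1,N/n\}$. Otherwise $s=\lfloor N/(2m)\rfloor<\sqrt{n/m}$, and the minimum equals $ms/n\ge N/(4n)$. Both cases give the claimed bound. ∎

## 8 APPENDIX: PROOF OF THE LOWER BOUND FOR MANIPULATION

**Proof of Theorem 7, part 2.** Let $k$ be the largest integer with $(2e)^{-k}/8>\varepsilon$, and put $m=d-2$. For small enough $\varepsilon_0$ and large enough $d_0$,
$$
\max\{g,\tfrac12\ln(1/\varepsilon)\}\le k\le\sqrt d,\qquad \frac{m}{gk}\ge d^{1/3}.
$$

The hidden state is $(v_1,\dots,v_m,w)$, where the $v_j$ are independent fair signs. For each $k$-element set $S\subseteq\{1,\dots,m\}$, model $S$ has $w=\chi_S(v)$. In a reference model $0$, the sign $w$ is fair and independent of $v$. Because $k+1>g$, all these laws meet the moment condition of Section 7.1.

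Use the sign model with one main image $x_A$ for each $k$-element set $A$ of $v$-coordinates, always with extra coordinate $w$. All the models give the learner the same observational input.

In model $S$, the sign $w$ is fair and independent of any set of $v$-coordinates that does not contain $S$. Hence every image except $x_S$ has effect $\frac12$. By (3), the image $x_S$ has an effect $y^*>\frac12+\varepsilon$, and $y^*$ does not depend on $S$. Fix an image $i_0$. Any $\varepsilon$-manipulator for model $S$ must have $M(i_0,y^*)=x_S$.

Say that a trial *covers* $S$ if $S$ is contained in the union of the sets $A$ of its $g$ displayed images, whether imposed or natural. A trial covers at most $\binom{gk}{k}$ sets. Given the hidden state, the likelihood of its record depends only on $w$ and the coordinates in that union.

It follows that a sequence of records in which no trial covers $S$ has the same probability in models $S$ and $0$. The event that some trial covers $S$ then also has the same probability in both. Therefore
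$$
\mathbb P_S(\text{success})\le\mathbb P_0(\text{some trial covers }S)+\mathbb P_0\big(M(i_0,y^*)=x_S\big).
$$
Summing over $S$ gives $\frac12\binom mk\le n\binom{gk}{k}+1$. Hence
$$
n+1\ge\frac12\cdot\frac{\binom mk}{\binom{gk}{k}}\ge\frac12\Big(\frac m{gk}\Big)^k\ge\frac12\,d^{\ln(1/\varepsilon)/6}.
$$
For small enough $\varepsilon_0$, this implies $n\ge d^{\ln(1/\varepsilon)/7}$. ∎
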